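# Multivariate sensitivity analysis: the cost of making quadratic unbiased estimators respect the Loewner ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multivariate sensitivity analysis with $d$ independent inputs, the first-order covariance matrices add up to at most the output covariance, and the total-effect matrices add up to at least that covariance. The usual unbiased estimates can break both rules. We ask whether unbiased estimators can obey such rules on every sample, and at what cost. We consider continuous inputs, estimators that are quadratic in the outputs, and fixed or random designs chosen independently of the input values. First, we show that all valid inequalities bounding non-negative combinations of first-order matrices by such combinations of total-effect matrices can be guaranteed at once, for all subsets of inputs. Second, we prove that doing so for the single inputs already requires more than $d(d+1)/2$ runs on a fixed design. With $n$ expected runs, it also forces a variance above $d(d+1)/n$ for some total effect of the linear Gaussian model, whereas existing estimators achieve $4(d+1)/n$. Third, we match the number of runs up to a constant, and we match the variance within a factor two using random great circles on a sphere. That design also gives positive semi-definite unbiased estimators of the Shapley effects.

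*Keywords:* Generalized sensitivity indices, Loewner ordering, Multivariate sensitivity analysis, Non-negative unbiased estimation, Shapley effects.

## 1. Introduction

Models with many outputs are commonly analysed by dividing the output covariance matrix among the input factors ([1; 2; 3]). The results are reported as shares, and three rules guide their interpretation. A first-order share does not exceed the corresponding total share. The first-order shares add up to at most one. The total shares add up to at least one, which is the Efron–Stein inequality ([4]).

Lamboni [5] stated the first rule in terms of the Loewner ordering. He built unbiased estimators of the first-order and total-effect covariance matrices from kernels of degree $(p,q)$, with a view to comparing inputs in that ordering. This raises a question that does not seem to have been studied. *Can unbiased estimates be made to satisfy all these order relations together, and how many model runs does that take?*

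The earlier results known to us treat one relation at a time. Jansen's estimator of a total effect is non-negative ([6]). Azzini, Mara and Rosati [7] pointed out that the first rule can be guaranteed with $2(d+1)$ runs per replicate, and the kernels of degree $(2,2)$ in [5] have this property. Owen [8] studied general quadratic estimators and showed that a sum of squares always involves the highest-order interaction. Non-negative estimation of one combination of variance components on a given design goes back to [9; 10]. Shapley effects lie between the first-order and total effects ([11]), but their standard unbiased estimators ([12; 13]) can be negative. In [6; 7; 13; 14], the cost of a replicate is linear in $d$.

In this paper, we first determine which relations can be guaranteed by quadratic unbiased estimators. Second, we prove that adding either sum rule to the guarantees already available raises the cost from order $d$ to order $d^2$. This concerns both the size of a fixed design and the variance per model run on additive models. Third, we construct estimators that attain this order.

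Section 2 lists the order relations, and Section 3 shows that they can be guaranteed. The lower bounds are in Section 4, and the constructions and an algorithm are in Section 5. Section 6 treats a test function exactly, and Section 7 gives the conclusions and open points.

### Notation and preliminary

Let $\mathbf f(\mathbf X)\in\mathbb R^N$ be a model with $d\ge2$ inputs. We write $[d]=\{1,\dots,d\}$ and ${\sim}u=[d]\setminus u$. Throughout, the inputs are independent with continuous distribution functions (assumption A1), and $\mathbb E\|\mathbf f(\mathbf X)\|^2<\infty$ (assumption A2). After a monotone change of each input, we may take the inputs to be standard normal.

We write $A\preceq B$ when $B-A$ is positive semi-definite. We use $\mathbf v^{\otimes2}=\mathbf v\mathbf v^T$, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb V$ for the variance.

## 2. Hoeffding decomposition and order relations

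Let $\mathbf f=\sum_{w\subseteq[d]}\mathbf f_w(\mathbf X_w)$ be the Hoeffding decomposition ([15]), and let $\mathbf D_w=\mathbb E\,\mathbf f_w^{\otimes2}$, including for $w=\emptyset$. The first-order, total-effect and Shapley matrices are

$$
\Sigma_u=\sum_{\emptyset\ne w\subseteq u}\mathbf D_w,\qquad
\Sigma_u^{tot}=\sum_{w\cap u\ne\emptyset}\mathbf D_w,\qquad
\Phi_j=\sum_{w\ni j}\frac{\mathbf D_w}{|w|}. \tag{2.1}
$$

The output covariance is $\Sigma=\Sigma_{[d]}=\Sigma^{tot}_{[d]}$, and $\Sigma_u^{tot}=\Sigma-\Sigma_{\sim u}$. Comparing coefficients gives the following known bounds ([11; 16]):

$$
\Phi_j\succeq0,\qquad \Sigma_u\preceq\sum_{j\in u}\Phi_j\preceq\Sigma_u^{tot}. \tag{2.2}
$$

**Proposition 1.** *Let $a_u,b_u\ge0$. The relation*

$$
\sum_u a_u\Sigma_u\preceq\sum_u b_u\Sigma_u^{tot} \tag{2.3}
$$

*holds for every model if and only if $\sum_{u\ni j}a_u\le\sum_{u\ni j}b_u$ for every $j$.*

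**Proof.** For necessity, take a model that depends on $X_j$ only. Sufficiency follows by adding the inequalities (2.2). □

We call these relations *valid*. They include

$$
\Sigma\succeq0,\qquad \Sigma_j^{tot}\succeq0, \tag{2.4}
$$

$$
\Sigma_j\preceq\Sigma_j^{tot}, \tag{2.5}
$$

$$
\textstyle\sum_j\Sigma_j\preceq\Sigma, \tag{2.6}
$$

$$
\textstyle\Sigma\preceq\sum_j\Sigma_j^{tot}, \tag{2.7}
$$

as well as their analogues for any partition of the inputs into groups.

## 3. Estimators that guarantee order relations

### 3.1. Quadratic estimators

Let $X_j^{(l)}$, $l\in\mathbb N$, be independent copies of the inputs. A *run* is an index vector $x\in\mathbb N^d$, and its output is $\mathbf Y_x=\mathbf f(X_1^{(x_1)},\dots,X_d^{(x_d)})$.

**Definition 1.** A *design* is a finite non-empty set $\mathcal D$ of runs. An *estimator* on $\mathcal D$ is a matrix

$$
\sum_{x,y\in\mathcal D}Q_{xy}\mathbf Y_x\mathbf Y_y^T, \tag{3.8}
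$$

with $Q$ real and symmetric. A *scheme* is a design together with finitely many estimators. It may be random, provided that it does not depend on $\mathbf f$, is independent of the copies, and satisfies $\mathbb E\sum|Q_{xy}|<\infty$. Its *cost* is $n=\mathbb E|\mathcal D|$, which we assume finite. A non-random scheme is called *fixed*.

**Remark 1.** The non-normalized estimators in [5; 6; 7; 8; 13; 14] have the form (3.8). This form is forced if an estimator $e$ transforms like a covariance matrix under all linear maps of the outputs. Indeed, if $Y$ is the matrix with columns $\mathbf Y_x$ and $e(LY)=Le(Y)L^T$ for every $L$, then $e(Y)=Ye(I)Y^T$.

A scheme *guarantees* a relation if its estimates satisfy that relation almost surely, for every model.

**Definition 2.** Let $\mathcal U$ be a family of non-empty subsets of $[d]$ that contains $[d]$. Consider unbiased estimators $\widehat\Sigma_u$ and $\widehat\Sigma_u^{tot}$, $u\in\mathcal U$, with $\widehat\Sigma_{[d]}=\widehat\Sigma^{tot}_{[d]}=\widehat\Sigma$. They are *coherent* if they guarantee every valid relation (2.3) among the sets of $\mathcal U$.

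"Coherent for the single inputs" refers to $\mathcal U=\{\{1\},\dots,\{d\},[d]\}$. Taking traces shows that the classical generalized sensitivity indices of [2; 3], computed from coherent estimators, obey the three rules of Section 1 whenever $\widehat\Sigma\ne0$.

For $w\subseteq[d]$, let $\mathcal D_w=\{x_w:x\in\mathcal D\}$. Let $P_w:\mathbb R^{\mathcal D}\to\mathbb R^{\mathcal D_w}$ sum the coordinates that have the same $x_w$, and put $K_w=P_w^TP_w$. The entries of $K_w$ are $\mathbb 1\{x_w=y_w\}$. Its range, denoted by $F_w$, consists of the functions on $\mathcal D$ that depend on $x_w$ only.

**Lemma 1.** *Consider the estimator (3.8).*

*i) It is unbiased for $\sum_wc_w\mathbf D_w$ if and only if $\mathbb E\operatorname{Tr}(QK_w)=c_w$ for every $w$.*

*ii) It is guaranteed to be positive semi-definite if and only if $Q\succeq0$ almost surely.*

*iii) If it has both properties and $c_w=0$, then $QF_w=\{0\}$ almost surely.*

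**Proposition 2.** *The matrix $\sum_wc_w\mathbf D_w$ has a positive semi-definite unbiased estimator on some design if and only if all $c_w\ge0$, and $c_v>0$ implies $c_w>0$ for every $w\supseteq v$.*

**Proof.** See Appendix A. □

Proposition 2 is in the spirit of [8; 9; 10], and it explains the scope of Definition 2. For a proper non-empty $u$, no unbiased scheme guarantees $\widehat\Sigma_u\succeq0$, or $\widehat\Sigma_u^{tot}\preceq\widehat\Sigma_v^{tot}$ with $v\supsetneq u$.

### 3.2. Number of copies of each input

On the grid $\mathcal D=\{1,\dots,p\}^d$, let $U_a$ be the average of $\mathbf Y_x\mathbf Y_y^T$ over the ordered pairs that agree exactly on $a\subseteq[d]$. Put

$$
\widehat\Sigma_u=U_u-U_\emptyset,\qquad \widehat\Sigma_u^{tot}=U_{[d]}-U_{\sim u}. \tag{3.9}
$$

For $d=2$, these are the kernels of degree $(p,p)$ from [5].

**Theorem 1.** *i) If $p\ge3$, the estimators (3.9) are coherent for all subsets of inputs.*

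*ii) If $d\ge3$, no unbiased scheme that uses at most two copies of each input guarantees (2.6).*

**Proof.** See Appendix B. □

An average of independent replicates has a block-diagonal matrix $Q$. Hence the obstruction in ii) also applies when all the estimators are averages of kernels that use two copies of each input.

## 4. Lower bounds on the cost

The grid of Theorem 1 has at least $3^d$ runs, while unbiasedness for the single inputs needs only $d+2$ ([14]). The next result shows that a linear cost cannot be kept.

**Theorem 2.** *Consider a scheme of cost $n$ whose estimators are unbiased and guarantee (2.4). Suppose that they also guarantee either (2.7), or both (2.5) and (2.6).*

*i) If the scheme is fixed, then*

$$
n\ge1+\frac{d(d+1)}2. \tag{4.10}
$$

*ii) Let $f=f_\emptyset+\sum_jf_j(X_j)$ be any scalar additive model whose components have variances $D_j>0$ and finite kurtoses at least $\kappa$, where $1<\kappa\le3$. Whether the scheme is fixed or random, the relative variances $\rho_j=\mathbb V(\widehat\Sigma_j^{tot})/D_j^2$ satisfy*

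$$
\max_j\rho_j\ge\frac{(\kappa-1)\,d(d+1)}{2(n-1)},\qquad
\frac1d\sum_j\rho_j\ge\frac{4(\kappa-1)\,d^2}{9(n-1)}. \tag{4.11}
$$

*Both conclusions also hold for any scheme that gives positive semi-definite unbiased estimators of $\Phi_1,\dots,\Phi_d$, with these estimators in place of $\widehat\Sigma_j^{tot}$.*

**Proof.** See Appendix C. □

The mechanism is as follows. The sum rules are equalities for additive models, so the estimates must satisfy them with equality there too. This forces $\widehat\Sigma$ to contain $d$ separate non-negative parts, one for each input. An interaction among $k$ inputs contributes to $k$ of these parts, but it must be counted only once. A typical part must therefore dilute it by averaging over about $k$ settings of the other inputs. Summing over $k$ gives $d(d+1)/2$.

**Remark 2.** For scalar models on a fixed design, (4.10) extends to all functions $e$ of the outputs that are twice differentiable at the origin. Unbiasedness gives $e(0)=0$, and (2.4) and (2.5) force the gradients at the origin to vanish. Then $\varepsilon^{-2}e(\varepsilon y)$ converges to a quadratic form, uniformly on bounded sets. The limits satisfy the same relations and are unbiased for bounded models, which is all that the proof of Lemma 1 uses.

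## 5. Coherent estimators of quadratic cost and algorithm

### 5.1. Averaged differences

For an index vector $b$ of the inputs other than $j$, let $(l,b)$ be the run that has $l$ in position $j$, and put $\Delta_j(b)=\mathbf Y_{(1,b)}-\mathbf Y_{(2,b)}$. An *averaging rule* for input $j$ is a probability vector $\alpha^j$ on finitely many such $b$. It may be random.

For $w\ni j$, let $h_j(w)$ be the probability that two independent draws from $\alpha^j$ agree on $w\setminus\{j\}$, averaged over the randomness of the rule.

**Definition 3.** The rules $\alpha^1,\dots,\alpha^d$ are *balanced* if $\sum_{j\in w}h_j(w)=1$ for every non-empty $w$.

We set

$$
\boldsymbol\ell_j=\sum_b\alpha_b^j\,\Delta_j(b),\qquad
\widehat\Phi_j=\tfrac12\boldsymbol\ell_j^{\otimes2},\qquad
\widehat\Sigma_j^{tot}=\tfrac12\sum_b\alpha^j_b\,\Delta_j(b)^{\otimes2}. \tag{5.12}
$$

For the remaining matrices, give each input two independent banks of copies. For $z\in\{1,2\}^d$, let $\boldsymbol\ell_j(z)$ be computed with the same rule, with input $i$ drawn from bank $z_i$. Equation (5.12) uses $z=(1,\dots,1)$. For each $u$, choose $z$ and $z'$ that agree exactly on $u$, and put

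$$
\widehat J_u=\tfrac14\sum_{j\in u}\big(\boldsymbol\ell_j(z)-\boldsymbol\ell_j(z')\big)^{\otimes2}.
$$

We then define

$$
\widehat\Sigma_u=\sum_{j\in u}\widehat\Phi_j-\widehat J_u\quad(|u|\ge1),\qquad
\widehat\Sigma_u^{tot}=\sum_{j\in u}\widehat\Phi_j+\widehat J_{\sim u}\quad(|u|\ge2). \tag{5.13}
$$

**Theorem 3.** *Assume that the rules are balanced.*

*i) The estimators (5.12)–(5.13) are unbiased and coherent for all subsets of inputs. So are their averages over $m$ independent replicates.*

*ii) If $\mu_j=\mathbb E\|\Delta_j(b)\|^4<\infty$, these averages satisfy*

$$
\mathbb E\|\widehat\Sigma_j-\Sigma_j\|_F^2\le\frac{\mu_j}m,\qquad
\mathbb E\|\widehat\Sigma_j^{tot}-\Sigma_j^{tot}\|_F^2\le\frac{\mu_j}{4m}.
$$

**Proof.** See Appendix D. □

### 5.2. Two families of balanced rules

Draw $d$ independent uniform great circles $C_1,\dots,C_d$ on the unit sphere of $\mathbb R^3$, and label the two sides of each circle 1 and 2. Each region cut out by the circles defines a run, whose $j$th index is the side of $C_j$ on which the region lies.

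The other circles cut $C_j$ into $2(d-1)$ arcs. The two regions along an arc are runs of the form $(1,b)$ and $(2,b)$. The *great-circle rule* gives this $b$ the weight (arc length)$/2\pi$. Thus $\boldsymbol\ell_j$ is the mean jump of the output across $C_j$.

**Theorem 4.** *i) The great-circle rules satisfy $h_j(w)=1/|w|$. They are balanced, and $\widehat\Phi_j$ is an unbiased estimator of the Shapley matrix $\Phi_j$. Computing (5.12) for all $j$ takes $d^2-d+2$ runs.*

*ii) There are non-random balanced rules for which computing (5.12) for all $j$ takes at most $6d^2$ runs.*

**Proof.** See Appendix E. □

**Corollary 1.** *i) The smallest size $n_d$ of a fixed scheme that is coherent for the single inputs satisfies*

$$
1+\frac{d(d+1)}2\le n_d\le12d^2.
$$

*ii) Let $f=X_1+\dots+X_d$ with standard normal inputs. Let $v_d$ be the infimum of $n\max_j\mathbb V(\widehat\Sigma_j^{tot})$ over all schemes that are coherent for the single inputs. Then*

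$$
d(d+1)\le v_d\le2(d^2-d+2).
$$

*iii) The smallest fixed scheme that is coherent for all subsets has between $2^{d/2}$ and $18d^2\,2^{d/2}$ runs.*

**Proof.** See Appendix F. □

### 5.3. Algorithm

**Algorithm 1.** *Coherent estimates for the single inputs, with at most $5d(d-1)+2$ runs per replicate.*

i) Draw $d$ independent standard normal vectors in $\mathbb R^3$, and take the great circles orthogonal to them.

ii) Draw two values of each input, and run the model once for each region.

iii) For each $j$, compute $\boldsymbol\ell_j$, $\widehat\Phi_j$ and $\widehat\Sigma_j^{tot}$ from (5.12). Put $\widehat\Sigma=\sum_j\widehat\Phi_j$.

iv) Draw two new values of each input. For each $j$, repeat the $4(d-1)$ runs along $C_j$ with the old values of $X_j$ and the new values of the other inputs. This gives a mean jump $\boldsymbol\ell_j'$. Put $\widehat\Sigma_j=\widehat\Phi_j-\frac14(\boldsymbol\ell_j-\boldsymbol\ell_j')^{\otimes2}$.

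v) Repeat steps i)–iv) independently $m$ times, and average.

## 6. Analytical test

Take $f=X_1+\dots+X_d$ with standard normal inputs. Let $\Delta$ and $\Delta'$ be the two differences in $X_j$ used by the kernels of degree $(2,2)$ in [5]. These kernels are $\frac12\Delta\Delta'$ and $\frac14(\Delta^2+\Delta'^2)$, and they coincide for this model.

Both sum rules can therefore hold only if $\widehat\Sigma=\sum_j\widehat\Sigma_j^{tot}$ exactly. If $\widehat\Sigma$ is the sample variance of the base runs, the difference between the two sides is a non-zero polynomial in normal variables. So one of the two rules fails with probability one, at every sample size. Algorithm 1 satisfies both with equality.

For each estimator in Table 1, one replicate gives $\widehat\Sigma_j^{tot}=\frac12(X_j^{(1)}-X_j^{(2)})^2$, whose variance is 2. The entries are exact and involve no simulation.

| Scheme | Guarantees | $n\max_j\mathbb V(\widehat\Sigma_j^{tot})$ | $d=3$ | $d=10$ | $d=50$ |
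|---|---|---|---|---|---|
| Degree $(2,2)$ of [5] | (2.4), (2.5) | $4(d+1)$ | 16 | 44 | 204 |
| Lower bound | as in Theorem 2 | $d(d+1)$ | 12 | 110 | 2550 |
| Algorithm 1 without iv) | (2.4), (2.7) | $2(d^2-d+2)$ | 16 | 184 | 4904 |
| Algorithm 1 | (2.4)–(2.7) | $10d(d-1)+4$ | 64 | 904 | 24504 |

*Table 1: Cost times variance for the linear Gaussian model.*

## 7. Conclusion

Quadratic unbiased estimators can respect every valid relation (2.3) at once, for all subsets of inputs. For the single inputs, the cost of doing so is of order $d^2$ instead of $d$. Random great circles give a design that is within a factor two of the best variance on the linear Gaussian model.

For a few inputs the extra cost is moderate. For many inputs, Theorem 2 shows that a quadratic scheme of linear cost must give up either exact unbiasedness or one of the guarantees.

Three points remain open: the exact constants in Corollary 1, the cost of guaranteeing the sum rules only approximately, and the case of non-smooth estimators or adaptive designs, which our lower bounds do not cover.

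## References

[1] I. M. Sobol', Sensitivity estimates for nonlinear mathematical models, Mathematical Modelling and Computational Experiments 1 (1993) 407–414.

[2] M. Lamboni, H. Monod, D. Makowski, Multivariate sensitivity analysis to measure global contribution of input factors in dynamic models, Reliability Engineering and System Safety 96 (2011) 450–459.

[3] F. Gamboa, A. Janon, T. Klein, A. Lagnoux, Sensitivity analysis for multidimensional and functional outputs, Electronic Journal of Statistics 8 (2014) 575–603.

[4] B. Efron, C. Stein, The jackknife estimate of variance, Annals of Statistics 9 (1981) 586–596.

[5] M. Lamboni, Multivariate sensitivity analysis: minimum variance unbiased estimators of the first-order and total-effect covariance matrices, Reliability Engineering and System Safety 187 (2019) 67–92.

[6] M. J. W. Jansen, Analysis of variance designs for model output, Computer Physics Communications 117 (1999) 35–43.

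[7] I. Azzini, T. Mara, R. Rosati, Monte Carlo estimators of first- and total-orders Sobol' indices, arXiv:2006.08232 (2020).

[8] A. B. Owen, Variance components and generalized Sobol' indices, SIAM/ASA Journal on Uncertainty Quantification 1 (2013) 19–41.

[9] L. R. LaMotte, On non-negative quadratic unbiased estimation of variance components, Journal of the American Statistical Association 68 (1973) 728–730.

[10] F. Pukelsheim, On the existence of unbiased nonnegative estimates of variance covariance components, Annals of Statistics 9 (1981) 293–299.

[11] A. B. Owen, Sobol' indices and Shapley value, SIAM/ASA Journal on Uncertainty Quantification 2 (2014) 245–251.

[12] E. Song, B. L. Nelson, J. Staum, Shapley effects for global sensitivity analysis: theory and computation, SIAM/ASA Journal on Uncertainty Quantification 4 (2016) 1060–1083.

[13] T. Goda, A simple algorithm for global sensitivity analysis with Shapley effects, Reliability Engineering and System Safety 213 (2021) 107702.

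[14] A. Saltelli, Making best use of model evaluations to compute sensitivity indices, Computer Physics Communications 145 (2002) 280–297.

[15] W. Hoeffding, A class of statistics with asymptotically normal distribution, Annals of Mathematical Statistics 19 (1948) 293–325.

[16] L. S. Shapley, Cores of convex games, International Journal of Game Theory 1 (1971) 11–26.

[17] J. Kiefer, On the nonrandomized optimality and randomized nonoptimality of symmetrical designs, Annals of Mathematical Statistics 29 (1958) 675–699.

[18] G. Owen, Multilinear extensions of games, Management Science 18 (1972) 64–79.

[19] M. X. Goemans, D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, Journal of the ACM 42 (1995) 1115–1145.

## Appendix A. Proofs of Lemma 1 and Proposition 2

**Lemma 1.** Each Hoeffding term has zero mean in each of its arguments. The product of two terms therefore has zero mean unless they use exactly the same copies. This gives

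$$
\mathbb E\,\mathbf Y_x\mathbf Y_y^T=\sum_w\mathbb 1\{x_w=y_w\}\,\mathbf D_w. \tag{A.1}
$$

The expectation of (3.8) is thus $\sum_w\mathbb E\operatorname{Tr}(QK_w)\,\mathbf D_w$. The scalar model $\prod_{j\in w}\operatorname{sign}X_j$ has $\mathbf D_w=1$ and all other components zero. This proves i).

In ii), sufficiency is clear. For necessity, fix a design $\mathcal D_0$ and a rational vector $g\in\mathbb R^{\mathcal D_0}$. Take disjoint open intervals $I_l$, and let $f=g_x$ on $\prod_jI_{x_j}$ for $x\in\mathcal D_0$, with $f=0$ elsewhere. With positive probability, and independently of the scheme, every copy $X_j^{(l)}$ used by $\mathcal D_0$ falls in $I_l$. Hence $g^TQg\ge0$ almost surely on $\{\mathcal D=\mathcal D_0\}$. There are countably many pairs $(\mathcal D_0,g)$, so $Q\succeq0$ almost surely.

Point iii) follows from $\operatorname{Tr}(QK_w)=\|Q^{1/2}P_w^T\|_F^2$. □

**Proposition 2.** Necessity follows from Lemma 1, since $F_v\subseteq F_w$ for $v\subseteq w$.

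For sufficiency, use the grid $\{1,\dots,p\}^d$. Let $E$ be the $p\times p$ matrix with entries $1/p$. Let $\Pi_v$ be the tensor product with factor $I-E$ for $j\in v$ and factor $E$ otherwise. The $\Pi_v$ are mutually orthogonal projections. Computing the trace factor by factor, we see that $Q_v=(p-1)^{-|v|}p^{|v|-d}\,\Pi_v$ satisfies

$$
\operatorname{Tr}(Q_vK_w)=\mathbb 1\{v\subseteq w\}\,p^{-|w\setminus v|}.
$$

By Möbius inversion, $Q=\sum_v\lambda_vQ_v$ is unbiased when

$$
\lambda_v=\sum_{w\subseteq v}(-1/p)^{|v\setminus w|}c_w.
$$

If $c_v=0$, every term of this sum vanishes. If $c_v>0$, then $\lambda_v>0$ for large $p$. Thus $Q\succeq0$ for large $p$. □

## Appendix B. Proof of Theorem 1

**Point i).** Unbiasedness follows from (A.1). Put $t=1/(p-1)\le1/2$ and $g(i)=1-(-t)^i$. The matrix of $U_a$ is $p^{-d}$ times the tensor product with factor $I$ for $j\in a$ and factor $(pE-I)/(p-1)$ otherwise. It equals $p^{-d}\sum_v(-t)^{|v\setminus a|}\Pi_v$. Hence $\widehat\Sigma_u^{tot}$ has the matrix $p^{-d}\sum_vg(|v\cap u|)\Pi_v$.

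The sequence $g(i)/i$, $i\ge1$, is positive and non-increasing. For odd $i$, we have $g(i+1)<g(i)$. For even $i$, the inequality $i\,g(i+1)\le(i+1)g(i)$ is equivalent to $it^{i+1}+(i+1)t^i\le1$. The left-hand side is at most $(3i/2+1)2^{-i}$, which is at most 1 for $i\ge2$.

Let $\widehat\Phi_j$ have the matrix $p^{-d}\sum_{v\ni j}g(|v|)\Pi_v/|v|$. Then $\widehat\Phi_j\succeq0$ and $\sum_{j\in u}\widehat\Phi_j\preceq\widehat\Sigma_u^{tot}$, with equality for $u=[d]$. Since $\widehat\Sigma_u=\widehat\Sigma-\widehat\Sigma^{tot}_{\sim u}$, we also have $\widehat\Sigma_u\preceq\sum_{j\in u}\widehat\Phi_j$. The estimates satisfy (2.2), and hence every valid relation.

**Point ii).** Label the copies by $\pm1$, and let $\chi_x=x_1x_2x_3$. Since $x_iy_i=2\cdot\mathbb 1\{x_i=y_i\}-1$, we have

$$
\chi\chi^T=\sum_{w\subseteq\{1,2,3\}}2^{|w|}(-1)^{3-|w|}K_w.
$$

The matrix $Q$ of $\widehat\Sigma-\sum_j\widehat\Sigma_j$ has $c_w=\mathbb 1\{|w|\ge2\}$. Therefore $\mathbb E\,\chi^TQ\chi=8-12<0$, and $Q$ cannot be positive semi-definite almost surely. □

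## Appendix C. Proof of Theorem 2

Let $V$, $T_j$ and $S_j$ be the matrices of $\widehat\Sigma$, $\widehat\Sigma_j^{tot}$ and $\widehat\Sigma_j$. Statements about these matrices hold almost surely.

**Step 1: $V$ contains one part for each input.** Lemma 1 gives $T_jF_{\sim j}=\{0\}$. We claim that

$$
Vg=T_jg\qquad(g\in F_j). \tag{C.1}
$$

Under (2.7), the matrix $\sum_iT_i-V$ is positive semi-definite and has $c_{\{j\}}=0$. So it annihilates $g$. Under (2.5) and (2.6), the same holds for each $T_i-S_i$ and for $V-\sum_iS_i$. In both cases $Vg=\sum_iT_ig$. This sum equals $T_jg$, because $F_j\subseteq F_{\sim i}$ for $i\ne j$.

By (C.1), $g'^TVg=0$ for $g\in F_j$ and $g'\in F_{\sim j}$. In particular, the subspaces $V^{1/2}F_j$ are mutually orthogonal. Let $R_j$ be the orthogonal projection onto $V^{1/2}F_j$, and put $V_j=V^{1/2}R_jV^{1/2}$. Then $\sum_jV_j\preceq V$, and $V_j$ agrees with $T_j$ on $F_j$. It follows that, for every non-empty $w$,

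$$
V_j\succeq0,\quad V_jF_{\sim j}=\{0\},\quad \mathbb E\operatorname{Tr}(V_jK_j)=1,\quad \sum_{j\in w}\mathbb E\operatorname{Tr}(V_jK_w)\le1. \tag{C.2}
$$

For Shapley estimators, take both $V_j$ and $T_j$ to be the matrix of the $j$th estimator. Then (C.2) follows directly from Lemma 1, and the rest of the proof is the same.

**Step 2: a small part needs many distinct projections.** For $j\in w$, put

$$
A_j=P_jV_jP_j^T,\qquad \pi_j(w)=\operatorname{Tr}(V_jK_w),\qquad \delta_j(w)=|\mathcal D_w|-|\mathcal D_{w\setminus j}|.
$$

We show that

$$
\operatorname{Tr}A_j^{1/2}\le\sqrt{\delta_j(w)\,\pi_j(w)}. \tag{C.3}
$$

Let $B=P_wV_j^{1/2}$, so that $\|B\|_F^2=\pi_j(w)$. Call a fibre of the map $\mathcal D_w\to\mathcal D_{w\setminus j}$ a *line*. Since $V_jF_{w\setminus j}=\{0\}$, each column of $B$ sums to zero on each line. Thus $B=HB$, where $H$ is the orthogonal projection that subtracts the mean on each line. Its trace is $\delta_j(w)$.

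Write $P_j=LP_w$, where $L$ sums the coordinates that have the same $x_j$. Distinct points of a line have different values of $x_j$, so

$$
\|LH\|_F^2=\sum_{x,y\in\mathcal D_w}\mathbb 1\{x_j=y_j\}H_{xy}=\operatorname{Tr}H=\delta_j(w).
$$

This is the classical trace formula for the information matrix of a block design ([17]). Now $\operatorname{Tr}A_j^{1/2}$ is the sum of the singular values of $LB=(LH)B$. That sum is at most $\|LH\|_F\|B\|_F$, which proves (C.3).

**Step 3: removing the inputs one at a time.** Put $\nu_j=(\mathbb E\operatorname{Tr}A_j^{1/2})^2$. By (C.3) and the Cauchy–Schwarz inequality, $\nu_j\le\mathbb E\delta_j(w)\,\mathbb E\pi_j(w)$. Summing over $j\in w$ and using (C.2), we obtain

$$
\sum_{i\in w}\nu_i\le\max_{j\in w}\mathbb E\,\delta_j(w).
$$

Start from $w=[d]$ and repeatedly remove an input that attains the maximum. Let $j_1,\dots,j_d$ be the order of removal. The expected decrements add up to $\mathbb E|\mathcal D|-|\mathcal D_\emptyset|=n-1$. The input $j_k$ belongs to $k$ of the successive sets $w$. Hence

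$$
n-1\ge\sum_{k=1}^dk\,\nu_{j_k}. \tag{C.4}
$$

For a fixed scheme, $\nu_j\ge\operatorname{Tr}A_j=1$. This proves i).

**Step 4: variances.** For the additive model, let $\xi_i$ be the vector of the values $f_i(X_i^{(l)})/\sqrt{D_i}$ used by the design. The vector of outputs is $f_\emptyset\mathbf 1+\sum_i\sqrt{D_i}\,P_i^T\xi_i$. The matrix $T_j$ annihilates every term except the $j$th, so $\widehat\Sigma_j^{tot}/D_j=\xi_j^TA_j\xi_j$.

Let $\kappa_j$ be the kurtosis of $f_j$. Given the scheme, the variance of this quadratic form is

$$
2\sum_{l\ne l'}(A_j)_{ll'}^2+(\kappa_j-1)\sum_l(A_j)_{ll}^2\ge(\kappa-1)\operatorname{Tr}A_j^2.
$$

Hölder's inequality, applied jointly to the eigenvalues and the expectation, gives

$$
1=\mathbb E\operatorname{Tr}A_j\le(\mathbb E\operatorname{Tr}A_j^{1/2})^{2/3}(\mathbb E\operatorname{Tr}A_j^2)^{1/3}.
$$

Therefore $\rho_j\ge(\kappa-1)/\nu_j$, and the first bound in (4.11) follows from (C.4). The second follows from

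$$
(n-1)\sum_j\frac1{\nu_j}\ge\Big(\sum_{k=1}^d\sqrt k\Big)^2\ge\frac49d^3,
$$

where we used (C.4) and the Cauchy–Schwarz inequality. □

## Appendix D. Proof of Theorem 3

**Point i).** Let $z$ and $z'$ agree exactly on $u$, and let $j\in u$. Consider $\Delta_j(b)$ computed from the banks $z$, and $\Delta_j(b')$ computed from the banks $z'$. The Hoeffding terms with $j\notin w$ cancel in each difference. By (A.1), a term with $j\in w$ contributes $2\mathbf D_w$ to the expected product if $w\subseteq u$ and $b,b'$ agree on $w\setminus\{j\}$. Otherwise it contributes nothing. Averaging over $b$, $b'$ and the rule gives

$$
\tfrac12\,\mathbb E\,\boldsymbol\ell_j(z)\boldsymbol\ell_j(z')^T=\sum_{w:\,j\in w\subseteq u}h_j(w)\,\mathbf D_w. \tag{D.1}
$$

Since the rules are balanced, the sum of (D.1) over $j\in u$ is $\Sigma_u$. Taking $z=z'$ gives $\sum_j\mathbb E\widehat\Phi_j=\Sigma$. Expanding the square in $\widehat J_u$ gives

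$$
\mathbb E\widehat J_u=\sum_{j\in u}\mathbb E\widehat\Phi_j-\Sigma_u.
$$

The estimators (5.13) therefore have expectations $\Sigma_u$ and $\Sigma-\Sigma_{\sim u}=\Sigma_u^{tot}$. The case $z=z'$, $b=b'$ above shows that $\widehat\Sigma_j^{tot}$ is unbiased. Since $\widehat J_{[d]}=\widehat J_\emptyset=0$, both estimators of $\Sigma$ equal $\sum_j\widehat\Phi_j$.

All $\widehat\Phi_j$ and $\widehat J_u$ are positive semi-definite, and

$$
\widehat\Sigma_j^{tot}-\widehat\Phi_j=\tfrac12\sum_b\alpha_b^j\big(\Delta_j(b)-\boldsymbol\ell_j\big)^{\otimes2}\succeq0.
$$

The estimates thus satisfy (2.2), and so do their averages. This proves coherence.

**Point ii).** For $u=\{j\}$, write $\boldsymbol\ell=\boldsymbol\ell_j(z)$ and $\boldsymbol\ell'=\boldsymbol\ell_j(z')$. By convexity, each of $\|\boldsymbol\ell_j\|$, $\|\boldsymbol\ell\|$ and $\|\boldsymbol\ell'\|$ has fourth moment at most $\mu_j$. Both $\widehat\Phi_j$ and $\widehat J_j$ are positive semi-definite, so for one replicate

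$$
\|\widehat\Sigma_j\|_F^2\le\|\widehat\Phi_j\|_F^2+\|\widehat J_j\|_F^2=\tfrac14\|\boldsymbol\ell_j\|^4+\tfrac1{16}\|\boldsymbol\ell-\boldsymbol\ell'\|^4.
$$

Given the rules and the copies of $X_j$, the vectors $\boldsymbol\ell$ and $\boldsymbol\ell'$ are independent and identically distributed. Put $M=\mathbb E\|\boldsymbol\ell\|^4$, $\mathbf r=\mathbb E\boldsymbol\ell$ and $\mathbf s=\mathbb E\|\boldsymbol\ell\|^2\boldsymbol\ell$, all conditionally. Expanding the fourth power gives

$$
\mathbb E\|\boldsymbol\ell\mp\boldsymbol\ell'\|^4=W\mp8\,\mathbf r^T\mathbf s,\qquad
W=2M+2(\mathbb E\|\boldsymbol\ell\|^2)^2+4\,\mathbb E(\boldsymbol\ell^T\boldsymbol\ell')^2\le8M.
$$

For $M>0$, scale so that $M=1$. Then $\|\mathbf s-\mathbf r\|\le\mathbb E\big|\|\boldsymbol\ell\|^3-\|\boldsymbol\ell\|\big|\le1$, because $|t^3-t|\le(1+t^4)/2$ for $t\ge0$. Indeed, $2t|t^2-1|\le t^2+(t^2-1)^2\le1+t^4$. Hence $-8\,\mathbf r^T\mathbf s\le2\|\mathbf s-\mathbf r\|^2\le2$.

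It follows that $\mathbb E\|\boldsymbol\ell-\boldsymbol\ell'\|^4\le10\mu_j$, and so $\mathbb E\|\widehat\Sigma_j\|_F^2\le\mu_j$. Convexity also gives $\mathbb E\|\widehat\Sigma_j^{tot}\|_F^2\le\mu_j/4$. Averaging $m$ independent unbiased replicates divides the mean square errors by $m$. □

## Appendix E. Proof of Theorem 4

**Point i).** The argument combines the integral form of the Shapley value ([18]) with the separation probability of a random hyperplane ([19]).

Two independent draws from $\alpha^j$ correspond to two independent uniform points on $C_j$. The angle $\theta$ between them is uniform on $[0,\pi]$. Given $C_j$ and the two points, each other circle separates them with probability $\theta/\pi$, independently of the remaining circles. The two draws agree in coordinate $i$ exactly when $C_i$ does not separate the points. Hence

$$
h_j(w)=\int_0^1(1-t)^{|w|-1}\,dt=\frac1{|w|}.
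$$

By (D.1), $\mathbb E\widehat\Phi_j=\Phi_j$.

Almost surely, no three circles pass through one point. The first circle creates two regions, and for $k\ge2$ the $k$th circle adds $2(k-1)$. The total is $d^2-d+2$.

**Point ii).** Fix $j$. Put $I_0=\emptyset$ and $I_i=\{j-1,\dots,j-i\}$ modulo $d$, for $1\le i\le d-1$. We construct a rule for which two independent draws differ exactly on $I_i$ with probability $1/d$, for each $i=0,\dots,d-1$.

Such rules are balanced. Let $g_j$ be the cyclic distance from $j$ back to the preceding element of $w$, with $g_j=d$ if $w=\{j\}$. Then $I_i$ misses $w$ exactly when $i<g_j$. So $h_j(w)=g_j/d$, and these distances add up to $d$.

For the construction, put $k_0=1$, $k_1=3$ and $k_i=\lceil\sqrt{d/(i-1)}\rceil$ for $2\le i\le d-1$. Group 0 consists of one index vector. For $i\ge1$, group $i$ consists of $k_i$ vectors, each obtained from the vector of group 0 by replacing its coordinates in $I_i$ with labels used nowhere else. Two distinct vectors from groups $i'\le i$ differ exactly on $I_i$.

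Give group $i$ a mass $t_i$, shared equally among its vectors, and write $s_i=t_0+\dots+t_i$. For $i\ge1$, the ordered pairs that differ exactly on $I_i$ have total mass

$$
2t_is_{i-1}+(1-1/k_i)\,t_i^2. \tag{E.1}
$$

Given $t_0\in[0,1]$, define $t_1,t_2,\dots$ successively as the positive numbers that make (E.1) equal to 1. They depend continuously on $t_0$, since $k_i\ge2$ for $i\ge1$. We have $s_i^2\ge s_{i-1}^2+1$, so $t_i\le1/(2\sqrt{i-1})$ for $i\ge2$.

The pairs of equal vectors have mass $\gamma(t_0)=\sum_it_i^2/k_i$. Clearly $\gamma(1)>1$. When $t_0=0$ we have $t_1^2=3/2$, and

$$
\gamma(0)\le\frac12+\sum_{i=2}^{d-1}\frac1{4\sqrt{d(i-1)}}<1.
$$

Some $t_0$ therefore gives $\gamma(t_0)=1$. All $d$ types of pairs then have the same mass, and normalizing the masses gives the required rule.

The rule has at most $4+(d-2)+2\sqrt{d(d-2)}\le3d$ vectors. Each vector needs two runs, and there are $d$ inputs. □

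## Appendix F. Proof of Corollary 1

The lower bounds in i) and ii) follow from Theorem 2, with $\kappa=3$ for ii).

**Point i).** Use the rules of Theorem 4 ii). For $\widehat J_j$, take $z=(1,\dots,1)$, and let $z'$ equal 2 outside position $j$ and 1 at position $j$. Each $\boldsymbol\ell_j$ is then computed twice, so at most $12d^2$ runs are needed.

**Point ii).** In Algorithm 1 with $m=1$, carry out step iv) only with probability $\eta>0$. When it is carried out, replace $\widehat J_j$ by $\widehat J_j/\eta$. Otherwise, replace it by 0. The estimators remain unbiased and satisfy (2.2). The cost is at most $d^2-d+2+4\eta d(d-1)$, and each $\widehat\Sigma_j^{tot}$ has variance 2. Letting $\eta\to0$ gives the bound.

**Point iii).** Split $[d]$ into two parts of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. For a subset $u$, let $z$ equal 2 exactly on the elements of ${\sim}u$ in the first part. Let $z'$ equal 2 exactly on the elements of ${\sim}u$ in the second part. These vectors agree exactly on $u$. Fewer than $3\cdot2^{d/2}$ vectors occur as $u$ varies, and each costs at most $6d^2$ runs.

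For the lower bound, let $q_a$ be the sum of $Q_{xy}$ over the pairs that agree exactly on $a$. Lemma 1 gives $c_w=\sum_{a\supseteq w}q_a$, which determines the $q_a$. For $\Sigma_u^{tot}$ we have $c_w=1-\mathbb 1\{w\subseteq{\sim}u\}$, so $q_{\sim u}=-1$. Every proper subset of $[d]$ must therefore be the agreement set of some pair of runs. Hence $\binom n2\ge2^d-1$, which implies $n\ge2^{d/2}$. □
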